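# Convex Geometry of Unsupervised Hidden Layers: The Size of Lasso Dictionaries for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide the hidden layer of a two-layer ReLU network must be when it is chosen from the inputs alone. For one dimensional and rank-one data, Ergen and Pilanci showed that $2n$ such neurons turn weight decay training on $n$ samples into an exact $\ell_1$-norm problem. We first prove that no finite layer is exact unless the samples are collinear. We then allow an approximation factor $C>1$. In every fixed dimension $d\ge2$, the number of neurons needed in the worst case is
$$n\Big(1+\frac{n}{C^2}+\frac1{\sqrt{C-1}}\Big)^{d-1},$$
up to a constant in the upper bound and a power of $1+\log C$ in the lower bound. Hence a constant factor requires $\Theta(n^d)$ neurons. Already in the plane, a layer of size $O(n)$ can be forced to lose a factor $\sqrt n$, up to logarithms, on labels generated by a single neuron. The upper bound comes from cuttings of the hyperplane arrangement of the data. For the lower bound, we construct many dual vectors, each of which isolates one neuron. We also show that $\Omega(n^d)$ columns are necessary for a constant factor even if the features need not be neurons.

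## 1 Introduction

Training a two-layer ReLU network with weight decay amounts to $\ell_1$-norm minimization over a continuum of neurons (Neyshabur et al., 2014; Bach, 2017). Ergen and Pilanci (2021) studied the extreme points of this continuum. For one dimensional and rank-one data, they found that two neurons per sample suffice, whatever the labels and the convex loss. The hidden layer can then be written down without supervision, and training is a Lasso problem. In higher dimensions, they proposed to compute one extreme point per sample, again without labels, and to fit the output layer by $\ell_1$-norm minimization. This is the basis of their `Convex-RF` method.

In this paper, we determine how far this approach can be taken. We call a hidden layer that may depend on the inputs, but not on the labels, a *dictionary*. For every fixed dimension, we find the worst-case trade-off between the size of a dictionary and the training objective it guarantees, up to logarithmic factors.

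### 1.1 Related work

Savarese et al. (2019) and Ergen and Pilanci (2021) identified minimum norm networks on the line with linear splines, and Zeger et al. (2024) obtained finite dictionaries for deeper networks on one dimensional data. The work closest to ours is Pilanci (2023), whose dictionary of wedge products has $O(n^d)$ elements when biases are present. It is exact if the hidden weights are penalized in the $\ell_1$-norm, and approximate for weight decay. Wang et al. (2024) subsample this dictionary. These works do not give a lower bound on the size of a dictionary, or the best guarantee for sizes between $n$ and $n^d$.

The convex programs of Pilanci and Ergen (2020) and their relaxations (Kim and Pilanci, 2024) are of a different type. They fix activation patterns and still fit the hidden weights to the labels. Lower bounds for fixed or random features (Barron, 1993; Yehudai and Shamir, 2019) concern population error in high dimension. In our setting the dimension is fixed, and the features may be adapted to the samples and fit every label vector exactly.

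By duality, our problem is to discretize the uniform norm on the span of $n$ ReLU functions. For a general $n$ dimensional space, constant distortion can require exponentially many points (Kashin et al., 2023), while $2n$ points give distortion $O(\sqrt n)$ (Krieg et al., 2024). We apply the latter theorem inside each cell of a cutting (Chazelle and Friedman, 1990).

Our lower bound adapts the golfing scheme of Gross (2011), in a form close to the multilevel sampling of Krieg (2019). The rate it produces is that of half-space discrepancy (Matoušek, 1995). Discrepancy methods also give approximation rates for shallow networks with freely chosen neurons (Siegel, 2023). Here the available ridge functions are dictated by a single dataset, which must serve many targets at once.

### 1.2 Our contributions

- We prove that an exact finite dictionary exists if and only if the samples lie on a line (Proposition 1).
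- We determine the worst-case size of a dictionary for all approximation factors $C>1$ (Theorem 1). The bounds match up to constants when $C$ is bounded or $C\ge\sqrt n$, and up to a power of $\log C$ in between.
- We construct dictionaries of size $O(n^d/C^{2d-2})$ for $2\le C\le\sqrt n$, with no assumption on the data (Theorem 2).
- We show that uniformly random points, each accompanied by two shifted copies, nearly attain this bound (Theorem 3).
- We extend the results to regularized losses and vector outputs, and give a lower bound for arbitrary feature matrices (Section 4).

### 1.3 Overview of our results

We address the following questions: *Does a hidden layer of size $O(n)$, chosen without labels, remain competitive beyond rank-one data? If it does not, how large must the layer be?* For fixed $d\ge 2$, the answers are as follows.

| Approximation factor $C$ | Worst-case dictionary size |
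|---|---|
| $C=1$ | infinite |
| $C=1+\epsilon$ with $\epsilon\le n^{-2}$ | $\Theta(n\,\epsilon^{-(d-1)/2})$ |
| $1+n^{-2}\le C\le O(1)$ | $\Theta(n^d)$ |
| $2\le C\le\sqrt n$ | $n^d/C^{2d-2}$, up to a power of $\log C$ |
| $C\ge\sqrt n$ | $\Theta(n)$ |

The exponent $2d-2$ arises from two different arguments. Each sample defines a hyperplane in the $d$ dimensional space of neurons. This space can be cut into $O(r^d)$ cells, each crossed by at most $n/r$ hyperplanes. Inside a cell, $O(n/r)$ neurons represent all the others at cost $C=O(\sqrt{n/r})$. The total size is of order $nr^{d-1}$, which is of order $n^d/C^{2d-2}$.

For the converse, consider a thin slab that contains $M$ of our random points. We show that it supports a dual vector which responds about $M^{d/(2d-2)}$ times more strongly to the neuron with its kink along the slab than to any neuron not aligned with the slab. If this contrast exceeds $C$, the dictionary must contain an aligned neuron. There are about $(n/M)^d$ essentially different slabs, which again gives $n^d/C^{2d-2}$.

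**Notation:** We write $(s)_+=\max\{s,0\}$ and $\Lambda(s)=(1-|s|)_+$. The Euclidean unit ball is $\mathcal B_2$, the all-ones vector is $\mathbf 1$, and $e_j$ is a standard basis vector. The dimension $d\ge2$ is fixed, and the constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $d$.

### 1.4 Organization of the paper

Section 2 defines dictionaries and gives a dual test for their accuracy. Section 3 states the main results, and Section 4 extends them. Section 5 lists the remaining questions. All proofs are in the appendix.

## 2 Preliminaries

Let $A\in\mathbb R^{n\times d}$ have rows $a_1,\dots,a_n$. A neuron is a pair $\theta=(u,b)\in\mathcal B_2\times\mathbb R$, and its output on the data is $g(\theta)=(Au+b\mathbf 1)_+$. Biases are not penalized. After the usual rescaling of the two layers, the least weight decay cost of fitting $y\in\mathbb R^n$ is
$$P(y)=\inf\Big\{\sum_{j\ge1}|w_j|\ :\ y=w_0\mathbf 1+\sum_{j\ge1}w_j\,g(\theta_j)\Big\},\tag{1}$$
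where the infimum is over all finite networks.

### 2.1 Dictionaries

A dictionary is a finite set $\mathcal D$ of neurons. Let $P_{\mathcal D}(y)\in[0,\infty]$ be the value of (1) when every $\theta_j$ must belong to $\mathcal D$. We call $\mathcal D$ *$C$-accurate* for $A$ if
$$P_{\mathcal D}(y)\le C\,P(y)\qquad\text{for all }y\in\mathbb R^n.$$
Let $N(A,C)$ be the least size of such a dictionary, and let
$$N_d(n,C)=\sup_{A\in\mathbb R^{n\times d}}N(A,C).$$
The set of all outputs $g(\theta)$ is unchanged if we replace $\mathbb R^d$ by the affine hull of the samples. Thus $d$ may also be read as the dimension of that hull.

### 2.2 Convex duality

A *dual vector* is any $v\in\mathbb R^n$ with $\mathbf 1^Tv=0$. It defines the function $F_v(\theta)=v^Tg(\theta)$ on neurons.

**Lemma 1.** *A dictionary $\mathcal D$ is $C$-accurate if and only if every dual vector satisfies*
$$\sup_\theta|F_v(\theta)|\le C\max_{\theta\in\mathcal D}|F_v(\theta)|.\tag{2}$$
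*If (2) fails, then the output $y=g(\theta)$ of some neuron has $P(y)\le1$ and $P_{\mathcal D}(y)>C$.*

In particular, repeating a sample does not change $N(A,C)$, and adding a sample cannot decrease it.

### 2.3 Extreme points

We use the following part of the representer theorem of Ergen and Pilanci (2021).

**Lemma 2.** *For every dual vector $v$, the supremum of $|F_v|$ is attained at a neuron with $\|u\|_2=1$ and $b=-a_k^Tu$ for some $k$.*

## 3 Main Results

### 3.1 Exact dictionaries

We begin by showing that the exact reduction of Ergen and Pilanci does not extend to any dataset outside a line.

**Proposition 1.** *If the samples are collinear, then $N(A,1)\le2n$. Otherwise, $N(A,1)=\infty$.*

### 3.2 The size of approximate dictionaries

We now state our main result.

**Theorem 1.** *There is a constant $\gamma=\gamma(d)$ such that, for all $n\ge2d+1$ and $C>1$,*
$$\frac{\Phi}{(1+\log C)^{\gamma}}\ \lesssim\ N_d(n,C)\ \lesssim\ \Phi,\qquad\text{where}\quad\Phi=n\Big(1+\frac n{C^2}+\frac1{\sqrt{C-1}}\Big)^{d-1}.$$

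Solving for $C$ gives the best guarantee for a prescribed width.

**Corollary 1.** *Let $c_dn\le N\le n^d$, where $c_d$ is a sufficiently large constant, and let $X=(n^d/N)^{1/(2d-2)}$. Then*
$$\frac{X}{(1+\log X)^{\gamma}}\ \lesssim\ \inf\{C: N_d(n,C)\le N\}\ \lesssim\ X.$$

**Remark 1.** For $N$ of order $n$, the quantity $X$ is of order $\sqrt n$. Thus any rule that selects a bounded number of neurons per sample loses a factor $\sqrt n/(\log n)^{O(1)}$ on some planar dataset. This includes the rule of one extreme point per sample described in Section 1. At the other end, the size $O(n^d)$ of the wedge product dictionary is optimal for any constant factor. These statements concern the training objective and do not address test accuracy.

### 3.3 Dictionaries from cuttings

The upper bound holds for arbitrary data.

**Theorem 2.** *For every $A\in\mathbb R^{n\times d}$ and $C>1$, we have $N(A,C)\lesssim\Phi$.*

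For bounded $C$, the proof follows the extreme ray argument of Pilanci (2023), with extra hyperplanes that make all cones narrow. The saving of $C^{2d-2}$ comes from the cutting construction outlined in Section 1.3.

### 3.4 Dual vectors that isolate a neuron

Three equally spaced collinear samples with weights $(1,-2,1)$ contribute a multiple of the tent function $\Lambda$ to $F_v$. The next lemma combines randomly placed tents into a function that is small everywhere outside a bounded set.

**Lemma 3.** *For every sufficiently large integer $L$, with $K=2\lceil\log^2L\rceil$, there is an integer $M$ with $L^{d-1}\le M\lesssim K^3L^{d-1}$ and the following property. Let $x_i=(p_i,t_i)\in\mathbb R^{d-1}\times\mathbb R$, $i\le M$, be independent and uniform in $Q=[-\frac12,\frac12]^d$. With probability at least $3/4$, there are coefficients $c_i$ such that*
$$G(z)=\sum_{i=1}^Mc_i\,\Lambda\big(4K(z_0+z'^Tp_i+t_i)\big),\qquad z=(z_0,z')\in\mathbb R\times\mathbb R^{d-1},$$
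*satisfies*
$$G(0)\ge1,\qquad\sup_z|G(z)|\le K^{d+4},\qquad\sup_{\|z\|_\infty>d}|G(z)|\le K^{d+4}L^{-d/2}.$$

Since the points are random, the lemma applies to many overlapping slabs of the same dataset. This gives the main lower bound.

**Theorem 3.** *For all $n\ge3$ and $C\ge1$, there is a data matrix $A\in\mathbb R^{n\times d}$ with*
$$N(A,C)\gtrsim\frac{n^d}{C^{2d-2}(1+\log C)^\gamma}.$$

The other two terms of $\Phi$ come from a dimension count and from the curvature of the sphere.

**Proposition 2.** *For all $n\ge2d+1$ and $C>1$, we have $N_d(n,C)\ge n-1$ and $N_d(n,C)\gtrsim n(C-1)^{-(d-1)/2}$.*

## 4 Regularized Networks, Vector Outputs and Arbitrary Features

### 4.1 Regularized two-layer ReLU networks

Given a loss $\ell\ge0$ and $\beta>0$, let
$$p^*=\inf_{f\in\mathbb R^n}\ \ell(f,y)+\beta P(f),\qquad p_{\mathcal D}=\inf_{f\in\mathbb R^n}\ \ell(f,y)+\beta P_{\mathcal D}(f).$$
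These are the optimal values of weight decay training and of the Lasso over $\mathcal D$.

**Corollary 2.** *If $\mathcal D$ is $C$-accurate, then $p_{\mathcal D}\le Cp^*$ for all $\ell$, $y$ and $\beta$. Otherwise, there is a label vector for which $p_{\mathcal D}>Cp^*$ under the squared loss, for all sufficiently small $\beta$.*

### 4.2 Extension to vector output networks

With several outputs, the weights $w_j$ in (1) are vectors and the cost is $\sum_j\|w_j\|_2$.

**Corollary 3.** *The $C$-accurate dictionaries are the same for every number of outputs. Hence Theorem 1 also holds for vector outputs.*

### 4.3 Arbitrary feature matrices

One might try to shorten the Lasso by using features that are not single neurons. For $\Psi\in\mathbb R^{n\times N}$, define $P_\Psi(y)=\inf\{\|w\|_1:y=w_0\mathbf 1+\Psi w\}$.

**Theorem 4.** *For the data in Theorem 3, every $\Psi\in\mathbb R^{n\times N}$ with $P(y)\le P_\Psi(y)\le CP(y)$ for all $y$ has*
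$$N\gtrsim\frac{n^d}{C^{2d-1}(1+\log C)^{O(1)}}.$$

Thus no Lasso with $o(n^d)$ label-independent columns, of any kind, describes weight decay within a constant factor on all datasets.

## 5 Concluding Remarks

We determined the worst-case cost of choosing a hidden layer without the labels. On a line, a layer of linear size loses nothing. In every higher dimension it can lose about $\sqrt n$, and the best factor improves only as $N^{-1/(2d-2)}$ until the width $N$ reaches $n^d$.

Three questions remain. We do not know whether the logarithmic factor in Theorem 1 can be removed. For arbitrary features, our bounds place the exponent of $C$ between $2d-2$ and $2d-1$. Finally, our constants depend on $d$, so the regime in which $d$ grows with $n$ needs a separate analysis.

# Appendix

## A Results used from the literature

**Cutting lemma** (Chazelle and Friedman, 1990; Chazelle, 1993). Given $n$ hyperplanes in $\mathbb R^d$ and $1<r<n$, one can cover $\mathbb R^d$ by $O(r^d)$ closed, full dimensional, possibly unbounded simplices such that the interior of each meets at most $n/r$ of the hyperplanes.

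**Sampling theorem** (Krieg et al., 2024, Theorem 2). For every $k$ dimensional space of bounded functions on a set, there are points $x_1,\dots,x_{2k}$ such that every $f$ in the space satisfies
$$\sup|f|\le42\Big(\sum_i|f(x_i)|^2\Big)^{1/2}\le60\sqrt k\,\max_i|f(x_i)|.$$

## B Proofs of the main results

### B.1 Proofs for the results in Section 2

**Proof of Lemma 1.** Linear programming duality gives
$$P_{\mathcal D}(y)=\sup\{v^Ty:\ \mathbf 1^Tv=0,\ \max\nolimits_{\mathcal D}|F_v|\le1\},\tag{3}$$
including the case where both sides are infinite. Suppose (2) holds. For any $v$ feasible in (3) and any representation of $y$ in (1), we have $v^Ty=\sum_jw_jF_v(\theta_j)\le C\sum_j|w_j|$. Hence $P_{\mathcal D}\le CP$.

If instead $|F_v(\theta)|>C\max_{\mathcal D}|F_v|$, then a suitable multiple of $v$ in (3) gives $P_{\mathcal D}(g(\theta))>C$, while $P(g(\theta))\le1$. ∎

**Proof of Lemma 2.** For fixed $u$, the function $b\mapsto F_v(u,b)$ is continuous and piecewise affine, with breakpoints among the numbers $-a_k^Tu$. It is constant on both unbounded pieces because $\mathbf 1^Tv=0$. So its absolute value is maximized at some $b=-a_k^Tu$. The function $u\mapsto|F_v(u,-a_k^Tu)|$ is continuous and positively homogeneous, so its maximum over $\mathcal B_2$ is attained on the sphere. ∎

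### B.2 Proofs for the results in Section 3

**Proof of Proposition 1.** Suppose the samples lie on a line with unit direction $\bar u$. Then $F_v(u,-a_k^Tu)$ is a positively homogeneous function of $\bar u^Tu$. By Lemmas 1 and 2, the $2n$ neurons $\pm(\bar u,-a_k^T\bar u)$ are 1-accurate.

Otherwise, number the samples so that $a_1,a_2,a_3$ form a nondegenerate triangle with an acute angle at $a_1$. Put $x=a_1-a_2$ and $z=a_1-a_3$, so that $x^Tz>0$. For $s\ge0$, let $v_s=(e_1-e_2)+s(e_1-e_3)$. Subadditivity of the ReLU gives
$$\pm F_{v_s}(u,b)\le(\pm x^Tu)_++s(\pm z^Tu)_+\le\max\{\|x\|_2,\ s\|z\|_2,\ \|x+sz\|_2\}=\|x+sz\|_2.$$
This bound is attained when $u$ is the unit vector along $x+sz$ and $b$ is large. A 1-accurate dictionary would therefore satisfy $\|x+sz\|_2=\max_{\mathcal D}|F_{v_s}|$ for all $s\ge0$. The right side is piecewise affine in $s$, and the left side is strictly convex. This is a contradiction. ∎

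**Proof of Theorem 2.** By the remark after Lemma 1, we may assume that the samples are distinct.

*Case 1: $C^2<7200(d+1)$.* Let $\epsilon=\min\{C-1,1\}$ and $q=\lceil\sqrt{d/\epsilon}\,\rceil$. For each $k$, consider the hyperplanes
$$(a_i-a_k)^Tu=0\quad(i\ne k),\qquad u_i=\tfrac jq\,u_l\quad(i\ne l,\ j\in\mathbb Z,\ |j|\le q).$$
They divide $\mathbb R^d$ into pointed polyhedral cones, and $F_v(u,-a_k^Tu)$ is linear on each cone. For every unit vector $\bar u$ on an extreme ray of one of these cones, put $(\bar u,-a_k^T\bar u)$ in $\mathcal D$. Each such ray lies on a line determined by $d-1$ of the hyperplanes. Since $C$ is bounded, $|\mathcal D|\lesssim n(n+q)^{d-1}\lesssim\Phi$.

On each cone, one coordinate $u_l$ has fixed sign and the largest absolute value, and each ratio $u_i/u_l$ stays in an interval of length $1/q$. Two vectors of the cone with $|u_l|=1$ are thus within distance $\sqrt d/q$. Projection onto $\mathcal B_2$ is a contraction, so the same holds for two unit vectors of the cone. Their inner product is therefore at least $1-\epsilon/2$.

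Write a unit vector of the cone as $u=\sum_j\lambda_j\bar u_j$, with $\lambda_j\ge0$ and unit extreme vectors $\bar u_j$. Taking the inner product with $u$ gives $\sum_j\lambda_j\le(1-\epsilon/2)^{-1}\le C$. Linearity on the cone and Lemma 2 now imply (2).

*Case 2: $C^2\ge7200(d+1)$.* Let $r=7200n/C^2$, so that $d+1\le n/r=C^2/7200$. The functions $F_v$ are bounded by Lemma 2. If $r\le1$, we apply the sampling theorem to the space of all $F_v$. This gives (2) with at most $2n$ neurons, since $60\sqrt n\le C$.

Suppose $r>1$. Every neuron with $\|u\|_2=1$ has a positive multiple in one of the $2d$ affine spaces $\{(u,b):u_l=\pm1\}$, each of dimension $d$. In each of these spaces, apply the cutting lemma to the hyperplanes $a_i^Tu+b=0$. For a resulting simplex $\sigma$, let $U_\sigma$ be the set of neurons with $\|u\|_2=1$ that have a positive multiple in $\sigma$.

If the $i$th hyperplane misses the interior of $\sigma$, then $(a_i^Tu+b)_+$ agrees on $U_\sigma$ with a linear function of $(u,b)$. Hence the restrictions of the functions $F_v$ to $U_\sigma$ form a space of dimension at most
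$$n/r+d+1\le2n/r=C^2/3600.$$
The sampling theorem gives at most $4n/r$ neurons such that $\sup_{U_\sigma}|F_v|$ is at most $C$ times the maximum of $|F_v|$ over them. Let $\mathcal D$ be the union of these sets over all $\sigma$. By Lemma 2 it satisfies (2), and $|\mathcal D|\lesssim nr^{d-1}\lesssim\Phi$. ∎

**Proof of Lemma 3.** We first construct a continuous mixture of tents with the required behavior. We then reproduce it from the random points.

Write $E(s)=e^{2\pi is}$ and $\widehat f(\xi)=\int f(x)E(-\xi^Tx)\,dx$. Unless stated otherwise, norms and inner products of functions are taken on $Q$, which we also regard as a torus. As $L\to\infty$, the number $2^{-K}$ is smaller than any fixed negative power of $L$.

For $z=(z_0,z')$, put $\zeta=(z',1)$ and $T_z(x)=\Lambda(4K(z_0+\zeta^Tx))$. Fourier inversion gives
$$T_z(x)=\int_{\mathbb R}\lambda(\xi)E\big(\xi(z_0+\zeta^Tx)\big)\,d\xi,\qquad\lambda(\xi)=\frac{4K\sin^2(\pi\xi/4K)}{\pi^2\xi^2}.\tag{4}$$
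Here $0\le\lambda(\xi)\le K/\xi^2$ and $\int\lambda=1$. Moreover, $\lambda(\xi)\gtrsim1/K$ for $|\xi|\le3K$.

*Step 1: a continuous mixture.* Let $B$ be the density of a sum of $K$ independent uniform variables on $[-\frac1{2K},\frac1{2K}]$. It is even, continuous, supported in $[-\frac12,\frac12]$ and bounded by $K$. Since $K$ is even,
$$0\le\widehat B(\xi)=\Big(\frac{\sin(\pi\xi/K)}{\pi\xi/K}\Big)^K\le\min\Big\{1,\Big(\frac K{\pi|\xi|}\Big)^K\Big\}.\tag{5}$$
Define $h(x)=\cos(4\pi Kx_d)\prod_{l=1}^dB(x_l)$. Then $|h|\le K^d$, the function $h$ vanishes on the boundary of $Q$, and
$$\widehat h(\eta)=\tfrac12\big(\widehat B(\eta_d-2K)+\widehat B(\eta_d+2K)\big)\prod_{l<d}\widehat B(\eta_l)\ge0.$$
Let $f_z=hT_z$ and $m(z)=\int_Qf_z$. By (4),
$$m(z)=\int\lambda(\xi)E(\xi z_0)\,\widehat h(\xi z',\xi)\,d\xi.$$

For $z=0$ the integrand is nonnegative. The support of $B$ implies $\widehat B\ge\frac12$ on $[-\frac13,\frac13]$, so the range $|\xi-2K|\le\frac13$ contributes $\gtrsim1/K$.

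If $\|z'\|_\infty>1$, then $\widehat h(\xi z',\xi)\le\pi^{-K}$ for all $\xi$. Indeed, $|\xi|\le K$ implies $|\xi\pm2K|\ge K$, and $|\xi|>K$ implies $\|\xi z'\|_\infty>K$. If $\|z'\|_\infty\le1$ and $|z_0|>d$, then $T_z=0$ on $Q$. We conclude that
$$m(0)\gtrsim1/K,\qquad|m(z)|\le2^{-K}\quad\text{for }\|z\|_\infty>d.\tag{6}$$

*Step 2: one small space approximates every $f_z$.* Let $\Gamma\subset\mathbb Z^d$ be the union of the boxes
$$\{(k',k_d):\ \|k'\|_\infty\le8L/J^2+3K,\ \ |k_d|\le J+3K\}$$
over all $J\in\{1,2,4,\dots\}$ with $J\le2L^{1/3}$. For large $L$, each such $J$ has $L/J^2\ge K$. Hence $q=|\Gamma|$ satisfies
$$L^{d-1}\le q\lesssim\sum_J(L/J^2)^{d-1}JK\lesssim KL^{d-1},$$
where the last step uses $d\ge2$. Let $\mathcal H$ be the space of real trigonometric polynomials with frequencies in $\Gamma$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. We claim that, for all $z$,
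$$\|f_z-\Pi f_z\|_\infty\lesssim K^d,\qquad\|f_z-\Pi f_z\|_2\lesssim K^{d+1}L^{-1/2}.\tag{7}$$

By (5) and comparison with an integral, the sum of $\widehat B(k-s)$ over integers $k$ with $|k-s|>K$ is at most $6\pi^{-K}$, for any real $s$. The sum over all integers is then at most $2K+2$. Therefore, for every $\eta\in\mathbb R^d$ and large $L$,
$$\sum_{k\in\mathbb Z^d}\widehat h(k-\eta)\lesssim K^d,\qquad\sum_{\|k-\eta\|_\infty>3K}\widehat h(k-\eta)\le6d\,\pi^{-K}(2K+2)^{d-1}\le2^{-K}.\tag{8}$$
The numbers $\widehat h(k-\eta)$ are the Fourier coefficients of $h(x)E(\eta^Tx)$ on the torus. By (4), the Fourier coefficients of the continuous function $f_z$ thus have absolute sum $O(K^d)$. This proves the first bound in (7).

For the second bound, let $r=\|\zeta\|_\infty\ge1$. Integrating first along a coordinate with $|\zeta_l|=r$ shows that, for every $\varphi\in L^2(\mathbb R)$,
$$\|h(x)\varphi(z_0+\zeta^Tx)\|_2^2\le K^{2d}\|\varphi\|_{L^2(\mathbb R)}^2/r.\tag{9}$$
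If $r>L$, this gives $\|f_z\|_2^2\le K^{2d}/L$, which suffices. Otherwise, choose a power of two $J$ with $L/r\le J^3<8L/r$. Split $f_z$ into the parts coming from $|\xi|>J$ and $|\xi|\le J$ in (4).

By Plancherel's identity and (9), the first part has squared norm at most $K^{2d+2}/(J^3r)\le K^{2d+2}/L$. In the second part we have $\|\xi z'\|_\infty\le Jr\le8L/J^2$, so every integer point within $\ell_\infty$ distance $3K$ of $\xi\zeta$ belongs to $\Gamma$. By (8), the Fourier coefficients of this part outside $\Gamma$ have absolute sum at most $2^{-K}$. This proves (7).

*Step 3: weights on the random points.* Take $M=200qK^2$, and divide the points into $K$ batches of size $M_0=200qK$. Let $\Delta(x)=\sum_{k\in\Gamma}E(k^Tx)$. This function is real and even, $\Delta(x-\cdot)$ is the reproducing kernel of $\mathcal H$, and $\|\Delta\|_2^2=\|\Delta\|_\infty=q$.

Starting from $\rho_0=1$, define linear functionals $S_j$ and residuals $\rho_j\in\mathcal H$ by
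$$S_j(\varphi)=\frac1{M_0}\sum_{i\in\text{batch }j}\rho_{j-1}(x_i)\varphi(x_i),\qquad\rho_j(x)=\rho_{j-1}(x)-S_j\big(\Delta(x-\cdot)\big).$$
Fix a bounded function $\varphi$ and condition on the first $j-1$ batches. By Bernstein's inequality, with probability at least $1-2e^{-K}$,
$$
\begin{aligned}
|S_j(\varphi)-\langle\rho_{j-1},\varphi\rangle|
&\le\|\rho_{j-1}\|_\infty\Big(\|\varphi\|_2\sqrt{\tfrac{2K}{M_0}}+\|\varphi\|_\infty\tfrac{2K}{M_0}\Big)\\
&=\|\rho_{j-1}\|_\infty\Big(\frac{\|\varphi\|_2}{10\sqrt q}+\frac{\|\varphi\|_\infty}{100q}\Big).
\end{aligned}\tag{10}
$$
Put $R=L^{d^2}$. We use (10) for two deterministic families:

- $\varphi=\Delta(x-\cdot)$, with $x$ in a grid of mesh $L^{-2}$ in $Q$;
- $\varphi=f_z-\Pi f_z$, with $z$ in a grid of mesh $L^{-d}$ in $[-dR,dR]^d$.

These families have $L^{O(1)}$ members. So with probability $1-o(1)$, (10) holds for all of them and all $j\le K$. Assume this event.

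For the first family, the left side of (10) is $|\rho_j(x)|$ and the right side is $0.11\|\rho_{j-1}\|_\infty$. All frequencies in $\Gamma$ are $O(L)$, so the derivative bound for trigonometric polynomials gives $\|\nabla\rho_j\|_\infty\lesssim L\|\rho_j\|_\infty$. Thus $\|\rho_j\|_\infty$ is at most twice its maximum on the grid, and induction yields $\|\rho_j\|_\infty\le2^{-j}$.

Now define
$$G_0(z)=\sum_{j=1}^KS_j(f_z)=\sum_{i=1}^Mc_i^0\,T_z(x_i),$$
where $c_i^0=\rho_{j-1}(x_i)h(x_i)/M_0$ for $i$ in batch $j$. Then
$$\sum_i|c_i^0|\le2K^d,\qquad\max_i|c_i^0|\le K^dL^{1-d}.\tag{11}$$

For $\varphi\in\mathcal H$, the reproducing property gives $S_j(\varphi)=\langle\rho_{j-1}-\rho_j,\varphi\rangle$. Summing over $j$, we obtain
$$\sum_jS_j(\Pi f_z)=m(z)-\langle\rho_K,f_z\rangle,\qquad|\langle\rho_K,f_z\rangle|\le2^{-K}K^d.$$
The remainder $f_z-\Pi f_z$ is orthogonal to each $\rho_{j-1}$. For $z$ in the grid, (7) and (10) therefore give
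$$\sum_j|S_j(f_z-\Pi f_z)|\lesssim\frac{K^{d+1}L^{-1/2}}{\sqrt q}+\frac{K^d}q\lesssim K^{d+1}L^{-d/2},$$
where we used $q\ge L^{d-1}$ and $d-1\ge d/2$. Both $G_0$ and $m$ are $O(K^{d+1})$-Lipschitz in $z$. Hence
$$|G_0(z)-m(z)|\lesssim K^{d+1}L^{-d/2}\qquad\text{for all }\|z\|_\infty\le dR.\tag{12}$$

*Step 4: large $z$.* Let $\|z\|_\infty>dR$. If $\|z'\|_\infty\le R$, then $|z_0|>dR$, so $T_z=0$ on $Q$ and $G_0(z)=0$. If $\|z'\|_\infty>R$, then $T_z(x_i)\ne0$ implies $|z_0+z'^Tp_i|\le1$. All contributing points $p_i$ are then within distance $1/R$ of one hyperplane of $\mathbb R^{d-1}$.

By discretizing the normal and the offset, we find $O(R^{d-1})$ slabs of width $O(1/R)$ such that the part of $[-\frac12,\frac12]^{d-1}$ within $1/R$ of any hyperplane lies in one of them. A fixed slab contains $d$ specified points $p_i$ with probability $O(R^{-d})$. So the probability that some slab contains $d$ of the points is $O(M^d/R)=o(1)$. Outside this event, (11) gives
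$$|G_0(z)|\le(d-1)K^dL^{1-d}\lesssim K^dL^{-d/2}.$$

Combining this with (6), (11) and (12), we see that $G=K^2G_0$ has the three stated properties for large $L$. ∎

**Proof of Theorem 3.** Take $L=\lceil L_0C^{2/d}(1+\log C)^{2d+8}\rceil$, with $L_0=L_0(d)$ large enough that Lemma 3 applies and
$$K^{d+4}L^{-d/2}\le\frac1{8C}.$$
Then $K\lesssim(1+\log C)^2$, and $M^d\lesssim C^{2d-2}(1+\log C)^\gamma$ for some $\gamma=\gamma(d)\ge1$. It suffices to find data with $N(A,C)\gtrsim(n/M)^d$.

Put $n'=\lfloor n/3\rfloor$, $\delta=4M/n'$ and $\tau=\delta/(4K)$. If $\delta>1/2$, then $n\lesssim M$. In that case any distinct samples will do, since they need a nonempty dictionary. So assume $\delta\le1/2$.

*The data.* Draw $n'$ independent uniform points $(p_i,s_i)\in Q$. The dataset consists of the triples
$$(p_i,s_i-\tau),\qquad(p_i,s_i),\qquad(p_i,s_i+\tau),$$
together with at most two arbitrary samples.

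*The slabs.* Let $\kappa=(\kappa_0,\kappa')$ range over the points of the lattice $3d\delta\,\mathbb Z^d$ in $[-\frac1{4d},\frac1{4d}]^d$. There are $\gtrsim\delta^{-d}$ such points. The slab
$$\{(p,s):\ \|p\|_\infty\le\tfrac12,\ \ |s+\kappa_0+\kappa'^Tp|\le\delta/2\}$$
lies in $Q$ and has volume $\delta$. The change of variables $t=(s+\kappa_0+\kappa'^Tp)/\delta$ maps it affinely onto $Q$.

The number of random points in the slab is binomial with mean $4M$. By Chebyshev's inequality, it is at least $M$ with probability at least $3/4$. Given which points fall in the slab, their images $(p_i,t_i)$ are independent and uniform in $Q$. Call $\kappa$ *good* if the slab contains at least $M$ points and the first $M$ images satisfy the conclusion of Lemma 3. Each $\kappa$ is good with probability at least $9/16$. Fix a realization in which at least half of them are good.

*The dual vectors.* For good $\kappa$, let $c_i$ and $G_\kappa$ be given by Lemma 3. Define $v_\kappa$ by placing the weights $(c_i/\tau)(1,-2,1)$ on the corresponding triples, and zero elsewhere. Its entries sum to zero.

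Write $u=(u',u_d)$. If $u_d=0$, then $F_{v_\kappa}(u,b)=0$. Otherwise, put $\chi(\theta)=(b,u')/u_d$. The identity
$$(s-\tau u_d)_+-2(s)_++(s+\tau u_d)_+=\tau|u_d|\,\Lambda\big(s/(\tau u_d)\big)$$
gives
$$F_{v_\kappa}(\theta)=|u_d|\ G_\kappa\Big(\frac{\chi(\theta)-\kappa}\delta\Big).$$

Say that $\theta$ is *aligned* with $\kappa$ if $u_d\ne0$ and $\|\chi(\theta)-\kappa\|_\infty\le d\delta$. By the lattice spacing, a neuron is aligned with at most one $\kappa$. Let $\theta_\kappa=((\kappa',1),\kappa_0)/\|(\kappa',1)\|_2$. This neuron has $\chi(\theta_\kappa)=\kappa$ and $u_d\ge\frac12$. Lemma 3 now yields
$$F_{v_\kappa}(\theta_\kappa)\ge\tfrac12,\qquad\sup_\theta|F_{v_\kappa}(\theta)|\le K^{d+4},\qquad|F_{v_\kappa}(\theta)|\le\tfrac1{8C}\ \text{ if $\theta$ is not aligned with }\kappa.\tag{13}$$

By Lemma 1, a $C$-accurate dictionary must contain a neuron aligned with each good $\kappa$. Its size is therefore $\gtrsim\delta^{-d}\gtrsim(n/M)^d$. ∎

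**Proof of Proposition 2.** Take distinct samples and a unit vector $u$ for which the numbers $a_i^Tu$ are distinct. After sorting these numbers, we see that $\mathbf 1$ and the vectors $g(u,-a_k^Tu)$ span $\mathbb R^n$. So $P$ is finite everywhere, and the outputs of an accurate dictionary must span $\mathbb R^n$ together with $\mathbf 1$. This gives the bound $n-1$.

Let $\epsilon=1-1/C\le C-1$. If $\epsilon>1/(32d)$, the second bound follows from the first. Otherwise, let $o_k=8\sqrt d\,k\,e_d$ for $1\le k\le\lfloor n/(2d+1)\rfloor$, and take data containing all the points $o_k$ and $o_k\pm e_j$.

Let $\alpha$ be a unit vector whose entries are all at least $1/(2\sqrt d)$. Summing the weights $\alpha_j(1,-2,1)$ on the triples $(o_k-e_j,o_k,o_k+e_j)$ gives a dual vector with
$$F_{k,\alpha}(u,b)=\sum_j\alpha_j\big(|u_j|-|o_k^Tu+b|\big)_+.$$
This function equals 1 at $(\alpha,-o_k^T\alpha)$. A $C$-accurate dictionary therefore contains a neuron with $F_{k,\alpha}\ge1-\epsilon$. Writing $|u|$ for the entrywise absolute value, such a neuron has $\alpha^T|u|\ge1-\epsilon$ and satisfies
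$$\big\||u|-\alpha\big\|_2\le\sqrt{2\epsilon},\qquad|u_d|\ge\frac1{4\sqrt d},\qquad|o_k^Tu+b|<1.$$
The last two inequalities can hold for only one $k$. The first can hold for only one $\alpha$ in a $3\sqrt\epsilon$-separated set. The admissible vectors $\alpha$ contain a fixed spherical cap, so they contain such a set of size $\gtrsim\epsilon^{-(d-1)/2}$. Counting the pairs $(k,\alpha)$ completes the proof. ∎

**Proof of Theorem 1 and Corollary 1.** Up to constants, $\Phi$ is the maximum of $n$, $n^d/C^{2d-2}$ and $n(C-1)^{-(d-1)/2}$. Theorem 1 thus follows from Theorems 2 and 3 and Proposition 2.

For the corollary, note that $X\ge1$ and $n/X^2=(N/n)^{1/(d-1)}$. Taking $C=tX$ with $t\ge2$ gives
$$\Phi\le n\big(2+t^{-2}(N/n)^{1/(d-1)}\big)^{d-1}.$$
So $N_d(n,C)\le N$ once $t$ and $c_d$ are large enough constants. Conversely, $N_d(n,C)\le N$ and Theorem 3 imply $X\lesssim C(1+\log C)^\gamma$. Either $C\ge X$ or $\log C\le\log X$, and the lower bound follows in both cases. ∎

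### B.3 Proofs for the results in Section 4

**Proof of Corollary 2.** The first claim follows from $\ell+\beta P_{\mathcal D}\le C(\ell+\beta P)$. For the second, Lemma 1 and (3) give a label vector $y$ with $P(y)\le1$ and a vector $v$, feasible in (3), with $v^Ty>C$. Then $p^*\le\beta$, while every $f$ satisfies
$$\tfrac12\|f-y\|_2^2+\beta P_{\mathcal D}(f)\ \ge\ \tfrac12\|f-y\|_2^2+\beta v^Tf\ \ge\ \beta v^Ty-\tfrac12\beta^2\|v\|_2^2.$$
The right side exceeds $C\beta$ for small $\beta$. ∎

**Proof of Corollary 3.** Suppose $\mathcal D$ is $C$-accurate for scalar outputs. Then each $g(\theta)$ equals a constant plus a combination of dictionary outputs whose coefficients have $\ell_1$-norm at most $C$. Substituting these expansions into a vector output network multiplies its cost by at most $C$, by the triangle inequality. For the converse, use label matrices with one nonzero column. ∎

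**Proof of Theorem 4.** We keep the notation of the proof of Theorem 3. The case $\delta>1/2$ is trivial as before. Each column $\psi$ of $\Psi$ has $P(\psi)\le P_\Psi(\psi)\le1$. Fix, for each column, a network that represents it with output weights of $\ell_1$-norm at most 2.

Let $\kappa$ be good. Since $P_\Psi(g(\theta_\kappa))\le C$ and $v_\kappa^Tg(\theta_\kappa)\ge\frac12$, some column satisfies $|v_\kappa^T\psi|\ge1/(2C)$. By (13), the neurons of its network that are not aligned with $\kappa$ contribute at most $1/(4C)$ to this quantity. The aligned neurons must therefore carry total absolute weight at least $1/(4CK^{d+4})$.

Each neuron is aligned with at most one $\kappa$, so a column can be selected in this way for at most $8CK^{d+4}$ good values of $\kappa$. Hence $N\gtrsim(n/M)^d/(CK^{d+4})$, which is the stated bound. ∎
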